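# The Banach spaces in which the viscosity algorithm with a set-valued quasi-nonexpansive operator converges strongly

Claude

*Autonomous unpublished manuscript*

MSC 2020 Classifications: Primary 47J26, 47H09; Secondary 46B20, 47H04, 65K05.

Keywords and phrases: Set-valued operators, Viscosity approximation, Proximal point algorithm, Duality mapping, Geometry of Banach spaces.

**Abstract.** Let $K$ be a closed convex subset of a real Banach space $E$, let $f:K\to K$ be a contraction, and let $R:K\to K$ be firmly nonexpansive, for instance the resolvent of a convex function on a Hilbert space. Let $T:K\to CB(K)$ be quasi-nonexpansive, with $Tp=\{p\}$ at its fixed points and $Fix(T)\cap Fix(R)\ne\emptyset$. Consider
$$
\begin{cases} y_n=\theta_nx_n+(1-\theta_n)u_n,\quad u_n\in T(Rx_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{cases}
$$
where $\alpha_n,\theta_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\alpha_n=o(\theta_n(1-\theta_n))$. We determine all Banach spaces in which demiclosedness of $I-T\circ R$ at zero always forces strong convergence to a common fixed point. They are the reflexive smooth spaces whose duality mapping is weakly sequentially continuous at zero and which have a localized form of uniform convexity. Such a space need not be uniformly convex or satisfy Opial's condition. The spaces $L^p[0,1]$, $p\neq2$, are excluded. However, if demiclosedness is replaced by $\Delta$-demiclosedness, then convergence holds in every uniformly convex space with a uniformly Gâteaux differentiable norm. We apply this to a class of convex minimization problems in $L^p$, $2\le p<\infty$.

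## 1 Introduction

Let $K$ be a nonempty subset of a real Banach space $E$. The fixed point set of a multivalued mapping $T:K\to2^K$ is $Fix(T)=\{x\in K:x\in Tx\}$. Equilibria of games and solutions of differential inclusions can both be described in this way. For the latter, the natural function space is often not a Hilbert space.

We write $CB(K)$ for the nonempty closed bounded subsets of $K$ and $H$ for the Pompeiu–Hausdorff metric. A mapping $T:K\to CB(K)$ with a fixed point is *quasi-nonexpansive* if
$$H(Tx,Tp)\le\|x-p\|\qquad(x\in K,\ p\in Fix(T)).$$

Suppose that $K$ is closed and convex in a Hilbert space and that $F:K\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The minimizers of $F$ are the fixed points of the resolvent
$$J_\lambda^Fx=\operatorname{argmin}_{u\in K}\Big[F(u)+\frac1{2\lambda}\|x-u\|^2\Big],\qquad\lambda>0.$$
When minimizers exist, the iterates of $J^F_\lambda$ converge weakly (Rockafellar [23]), but not always strongly (Güler [14]). Chang et al. [7] combined the resolvent with a multivalued mapping and obtained weak convergence. Sow added the viscosity term of Moudafi [20] and obtained strong convergence.

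**Theorem 1.1** (Sow [24, Theorem 3.2]). *Let $K$ and $F$ be as in the preceding paragraph and let $f:K\to K$ be a contraction. Let $T:K\to CB(K)$ be quasi-nonexpansive, with $Tp=\{p\}$ for $p\in Fix(T)$ and $\Omega=Fix(T)\cap\operatorname{argmin}F\neq\emptyset$. Assume that $I-T\circ J^F_\lambda$ is demiclosed at zero. Let $\alpha_n,\theta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\theta_n(1-\theta_n)>0$. Then every sequence in $K$ with*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\theta_nx_n+(1-\theta_n)u_n\big),\qquad u_n\in T(J_\lambda^Fx_n),$$
*converges strongly to the point $x^*\in\Omega$ such that $\langle x^*-f(x^*),x^*-p\rangle\le0$ for all $p\in\Omega$.*

The hypothesis printed in [24] is $Fix(T\circ J_\lambda^F)\ne\emptyset$. It has to be read as $\Omega\neq\emptyset$, as the example $K=\mathbb R$, $F(x)=x^2$, $Tx=\{1\}$ shows.

Related Hilbert space theorems for single-valued quasi-nonexpansive mappings are due to Maingé [19], Wongchan and Saejung [27], and Aoyama and Kohsaka [1]. In Banach spaces there are two established methods. The first compares the iterates with an implicitly defined path, as in Xu [29] and Suzuki [25]. It uses nonexpansiveness at points that are not fixed, so it does not apply here. The second assumes that a duality mapping is weakly sequentially continuous on the whole space. Zegeye and Shahzad [30] used it for quasi-nonexpansive mappings, in what is the closest earlier work known to us, and Jung [16] used it for multivalued mappings. See also [8] for Halpern-type schemes with quasi-nonexpansive mappings and accretive operators. The continuity assumption holds in $\ell^p$, $1<p<\infty$, but for $p\ne2$ it fails in $L^p[0,1]$ and even in the product $\ell^p\oplus_2\ell^2$. This raises two questions.

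**Q1.** In exactly which Banach spaces does Theorem 1.1 hold?

**Q2.** Is there a version of it in $L^p$?

In both questions we replace $J^F_\lambda$ by an arbitrary firmly nonexpansive mapping. This class includes the resolvents of accretive operators.

Theorems 3.2 and 3.3 answer Q1, with no prior assumption on the space. Four conditions are together necessary and sufficient: reflexivity, smoothness, weak sequential continuity of the duality mapping *at zero*, and *uniform convexity on caps* (Definition 2.2). Theorem 3.5 answers Q2 for $1<p<\infty$, with demiclosedness taken with respect to asymptotic centers.

The usual proof starts from the limit $x^*$ and passes to a weak limit inside the duality mapping. Here that passage is unavailable, and the existence of $x^*$ must also be proved. We first show that the orbit is relatively compact in norm, by studying its distance from polytopes of solutions. We then construct $x^*$ from the orbit.

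## 2 Preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B_E$, and $\langle x,\xi\rangle$ is the value of $\xi\in E^*$ at $x\in E$. Weak convergence is written $\rightharpoonup$.

The space is *smooth* if for each $x$ there is only one $j(x)\in E^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. In that case the duality mapping $j$ is homogeneous and norm-to-weak\* continuous, and $2j$ is the Gâteaux derivative of $\|\cdot\|^2$. Consequently
$$\|x\|^2+2\langle y,j(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{2.1}$$
The norm is *uniformly Gâteaux differentiable* if, for each $h$, the limit $\lim_{t\to0}(\|w+th\|-\|w\|)/t$ exists uniformly in $\|w\|=1$.

We say that $j$ is *weakly sequentially continuous at zero* if $w_k\rightharpoonup0$ implies $j(w_k)\to0$ weak\*. This property appears in the work of Gossez and Lami Dozo [13] and Reich [22] on nonexpansive mappings.

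Following Bruck [5], a mapping $R:K\to K$ is *firmly nonexpansive* if
$$\|Rx-Ry\|\le\|t(x-y)+(1-t)(Rx-Ry)\|\qquad(x,y\in K,\ 0\le t\le1).$$
In a Hilbert space, $J^F_\lambda$ has this property.

**Definition 2.1.** For $S:K\to CB(K)$, the mapping $I-S$ is *demiclosed at zero* if $z_k\in K$, $z_k\rightharpoonup a$ and $d(z_k,Sz_k)\to0$ imply $a\in Sa$.

**Definition 2.2.** The space $E$ is *uniformly convex on caps* if $\|w_k-w_k'\|\to0$ whenever $w_k,w_k'\in B_E$ and there are unit functionals $\xi_k$ and a vector $v\in E$ such that
$$\langle w_k,\xi_k\rangle\to1,\qquad\langle w'_k,\xi_k\rangle\to1,\qquad\liminf_k\langle v,\xi_k\rangle>0.$$
We call $E$ *admissible* if it is reflexive, smooth and uniformly convex on caps, and $j$ is weakly sequentially continuous at zero.

Omitting the condition on $v$ gives a standard characterization of uniform convexity. So uniformly convex spaces are uniformly convex on caps, and Hilbert spaces are admissible. Constant sequences show that uniform convexity on caps implies strict convexity.

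**Lemma 2.3** (Xu [28]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_n\sigma_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $a_n\to0$.*

**Lemma 2.4** (James [15]). *If $E$ is not reflexive, some unit functional does not attain its norm on $B_E$.*

**Lemma 2.5** (Bishop–Phelps–Bollobás [4]). *Let $w_k\in E$ and $\xi_k\in E^*$ have norm one, with $\langle w_k,\xi_k\rangle\to1$. Then there are $\tilde w_k$ and $\tilde\xi_k$ of norm one such that $\langle\tilde w_k,\tilde\xi_k\rangle=1$, $\|\tilde w_k-w_k\|\to0$ and $\|\tilde\xi_k-\xi_k\|\to0$.*

An *asymptotic center in $K$* of a bounded sequence $\{z_k\}$ is a minimizer over $K$ of $y\mapsto\limsup\|z_k-y\|$. A bounded sequence in $K$ *$\Delta$-converges* to $a$ if $a$ is an asymptotic center in $K$ of each of its subsequences. We say that $I-S$ is *$\Delta$-demiclosed at zero* if Definition 2.1 holds with $\Delta$-convergence in place of weak convergence. For closed convex subsets of a Hilbert space the two notions agree.

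**Lemma 2.6** (Edelstein [10], Lim [17]; see also [12]). *Let $K$ be a nonempty closed convex subset of a uniformly convex space $E$. Each bounded sequence in $E$ has exactly one asymptotic center in $K$, and each bounded sequence in $K$ has a $\Delta$-convergent subsequence.*

We shall use the following hypotheses.

**(H)** The set $K\subset E$ is nonempty, closed and convex. The mapping $f:K\to K$ is a $b$-contraction, $0\le b<1$, and $R:K\to K$ is firmly nonexpansive. The mapping $T:K\to CB(K)$ is quasi-nonexpansive, and $Tp=\{p\}$ for $p\in Fix(T)$. Finally, $\Omega:=Fix(T)\cap Fix(R)\neq\emptyset$.

The next lemma adapts arguments of Dotson [9] and Bruck and Reich [6].

**Lemma 2.7.** *Let $E$ be strictly convex, assume (H), and put $S=T\circ R$. Then $Fix(S)=\Omega$, this set is closed and convex, and*
$$\|u-p\|\le\|Rx-p\|\le\Big\|\frac{x+Rx}2-p\Big\|\le\|x-p\|\qquad(x\in K,\ u\in Sx,\ p\in\Omega).\tag{2.2}$$

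*Proof.* Since $Tp=\{p\}$, we have $\|u-p\|\le H(T(Rx),Tp)\le\|Rx-p\|$. The other two inequalities follow from firm nonexpansiveness with $t=1/2$ and $t=1$.

Clearly $\Omega\subset Fix(S)$. If $x\in Sx$, then (2.2) with $u=x$ consists of equalities. Strict convexity gives $Rx=x$, and so $x\in\Omega$.

If $p_k\in\Omega$, $p_k\to x$ and $u\in Sx$, then $\|u-p_k\|\le\|x-p_k\|\to0$, so $u=x$. If $x$ lies on a segment with endpoints $p,q\in\Omega$ and $u\in Sx$, then $\|u-p\|\le\|x-p\|$ and $\|u-q\|\le\|x-q\|$. Strict convexity again gives $u=x$. In both cases $x\in Fix(S)$. □

## 3 Main Result

**Algorithm 3.1.** Step 0. Choose $x_0\in K$ and sequences $\{\alpha_n\},\{\theta_n\}\subset(0,1)$ with
$$\sum_{n=0}^\infty\alpha_n=\infty,\qquad\lim_{n\to\infty}\frac{\alpha_n}{\theta_n(1-\theta_n)}=0.\tag{C}$$
Step 1. For $n=0,1,\dots$, pick any $u_n\in T(Rx_n)$ and set
$$\begin{cases}y_n=\theta_nx_n+(1-\theta_n)u_n,\\x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{3.1}$$

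The parameters of Theorem 1.1 satisfy (C). Put $\beta_n=(1-\alpha_n)(1-\theta_n)$. Then (3.1) becomes
$$x_{n+1}=x_n+\alpha_n(f(x_n)-x_n)+\beta_n(u_n-x_n),\tag{3.2}$$
and (C) implies
$$\alpha_n\to0,\qquad\alpha_n/\beta_n\to0,\qquad\alpha_n/(1-\beta_n)\to0.\tag{3.3}$$

**Theorem 3.2.** *Let $E$ be admissible, assume (H), and let $I-T\circ R$ be demiclosed at zero. Then there is exactly one $x^*\in\Omega$ such that*
$$\langle x^*-f(x^*),j(x^*-p)\rangle\le0\qquad\forall p\in\Omega,\tag{3.4}$$
*and every sequence generated by Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Write $S=T\circ R$.

**Step 1. Basic estimates.** Let $p\in\Omega$. By (2.2), $\|y_n-p\|\le\|x_n-p\|$. Hence
$$\|x_{n+1}-p-\alpha_n(f(p)-p)\|\le(1-(1-b)\alpha_n)\|x_n-p\|.$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|f(p)-p\|/(1-b)\}$. In particular, $M:=\sup_n\|f(x_n)-x_n\|$ is finite. Using (2.1), we also get
$$\|x_{n+1}-p\|^2\le(1-(1-b)\alpha_n)\|x_n-p\|^2+2\alpha_n\langle f(p)-p,j(x_{n+1}-p)\rangle.\tag{3.5}$$

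Let $\mathcal D$ be the family of convex hulls of nonempty finite subsets of $\Omega$. Its members are compact subsets of $\Omega$. Define
$$r=\inf_{D\in\mathcal D}\ \limsup_{n\to\infty}d(x_n,D).$$
Steps 2 and 3 show that $r=0$.

**Step 2. A critical subsequence.** *Suppose that $r>0$, and let $\Omega_0\subset\Omega$ be separable. Then there are a subsequence $\{z_k\}$ of $\{x_n\}$ and unit functionals $\xi_k$ such that $d(z_k,Sz_k)\to0$ and the following holds. If $a\in\Omega_0$ and, along some further subsequence,*
$$\lim\|z_k-a\|\ \text{ exists and is at most }\ \liminf\|z_k-q\|\ \text{ for every }q\in\Omega,\tag{3.6}$$
*then along that subsequence*
$$\|z_k-a\|\to r,\qquad\langle z_k-a,\xi_k\rangle\to r,\qquad\liminf\langle f(a)-a,\xi_k\rangle\ge(1-b)r.\tag{3.7}$$

Put $\varepsilon_k=r/(k+1)$ for $k\ge1$. Choose $D_1\subset D_2\subset\cdots$ in $\mathcal D$ such that $\limsup_nd(x_n,D_k)\le r+\varepsilon_k$ and such that $D_\infty:=\overline{\bigcup_kD_k}$ contains $\Omega_0$. Since each $D_k$ is compact,
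$$\inf_{q\in D_\infty}\liminf_i\|x_{m_i}-q\|\le r\quad\text{for every subsequence }\{x_{m_i}\}.\tag{3.8}$$

For each $k$, infinitely many $n$ satisfy
$$d(x_{n+1},D_k)\ge\max\{r-\varepsilon_k,\ d(x_n,D_k)-\varepsilon_k\alpha_n\}.\tag{3.9}$$
Indeed, suppose that (3.9) fails for all large $n$. Since $\sum\alpha_n=\infty$, the distance $d(x_n,D_k)$ then falls below $r-\varepsilon_k$ and stays there. This contradicts the definition of $r$. (These indices play the role of the indices in Maingé's lemma [18].)

Choose $n_1<n_2<\cdots$ so that $n_k$ satisfies (3.9), and put $z_k=x_{n_k}$ and $z_k'=u_{n_k}$. The Hahn–Banach theorem gives a unit functional $\xi_k$ with
$$\langle x_{n_k+1}-q,\xi_k\rangle\ge d(x_{n_k+1},D_k)\qquad\forall q\in D_k.\tag{3.10}$$
Let $p_k\in D_k$ be nearest to $z_k$, and define
$$d_k=\|z_k-p_k\|,\qquad s_k=d_k-\langle z_k-p_k,\xi_k\rangle,\qquad s_k'=d_k-\langle z_k'-p_k,\xi_k\rangle.$$
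The numbers $d_k\le d(z_k,D_1)$ are bounded. By (2.2), $\|z'_k-p_k\|\le d_k$. Thus $s_k,s_k'\ge0$.

Apply (3.9) and (3.10) with $q=p_k$, and expand $x_{n_k+1}$ by (3.2). This gives
$$(1-\beta_{n_k})s_k+\beta_{n_k}s_k'\le\alpha_{n_k}\big(\langle f(z_k)-z_k,\xi_k\rangle+\varepsilon_k\big).$$
The left side is nonnegative, and the right side is at most $\alpha_{n_k}(M+r)$. In view of (3.3),
$$\langle f(z_k)-z_k,\xi_k\rangle\ge-\varepsilon_k,\qquad s_k\to0,\qquad s_k'\to0.\tag{3.11}$$
By (3.2) again, $\langle x_{n_k+1}-z_k,\xi_k\rangle\le M\alpha_{n_k}+s_k$. So (3.9) and (3.10) yield
$$\langle z_k-q,\xi_k\rangle\ge r-\varepsilon_k-M\alpha_{n_k}-s_k\qquad\forall q\in D_k.$$
Taking $q=p_k$ shows that $\liminf d_k\ge r$. Since the sets $D_k$ increase, we also obtain
$$\liminf_k\langle z_k-q,\xi_k\rangle\ge r\qquad\forall q\in D_\infty.\tag{3.12}$$
Now write $f(q)-q=(f(z_k)-z_k)+(z_k-q)+(f(q)-f(z_k))$. By (3.11) and (3.12),
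$$\liminf_k\big[\langle f(q)-q,\xi_k\rangle+b\|z_k-q\|\big]\ge r\qquad\forall q\in D_\infty.\tag{3.13}$$

Since $b<1$, (3.8) allows us to pass to a subsequence and choose $q\in D_\infty$ with $b\lim\|z_k-q\|<r$. Then (3.13) gives $\liminf\langle f(q)-q,\xi_k\rangle>0$. The vectors $(z_k-p_k)/d_k$ and $(z_k'-p_k)/d_k$ lie in $B_E$, and the values of $\xi_k$ at both tend to $1$ by (3.11). Uniform convexity on caps gives $\|z_k-z_k'\|\to0$. Hence $d(z_k,Sz_k)\to0$.

Finally, let $a\in\Omega_0$ satisfy (3.6). By (3.8), $\lim\|z_k-a\|\le r$. Now (3.12) and (3.13) with $q=a$ give (3.7).

**Step 3. We have $r=0$.** Suppose that $r>0$, and apply Step 2 with $\Omega_0=\Omega\cap\overline{\operatorname{span}}\{x_n:n\ge0\}$. By reflexivity we may assume that $z_k\rightharpoonup a$ and that $\lim\|z_k-a\|$ exists. Demiclosedness and Lemma 2.7 give $a\in\Omega$, so $a\in\Omega_0$. By (2.1),
$$\|z_k-q\|^2\ge\|z_k-a\|^2+2\langle a-q,j(z_k-a)\rangle.$$
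The last term tends to $0$, because $j$ is weakly sequentially continuous at zero. Thus (3.6) holds, and therefore so does (3.7).

Apply Lemma 2.5 to $(z_k-a)/\|z_k-a\|$ and $\xi_k$. We obtain unit vectors $\tilde w_k\rightharpoonup0$ with $\|j(\tilde w_k)-\xi_k\|\to0$. Hence $\xi_k\to0$ weak\*. This contradicts the last assertion of (3.7).

**Step 4. Construction of the limit, and convergence.** Since $r=0$, the closure $X$ of $\{x_n\}$ is compact, and the set $L$ of cluster points of $\{x_n\}$ lies in $\Omega$. A subsequence of the probability measures
$$\mu_N=\Big(\sum_{n=0}^N\alpha_n\Big)^{-1}\sum_{n=0}^N\alpha_n\delta_{x_{n+1}}$$
converges weak\* in $C(X)^*$ to a probability measure $\mu$. This measure is supported in $L$, because $d(x_n,L)\to0$ and $\sum\alpha_n=\infty$.

For $p\in\Omega$, consider the continuous function
$$\phi_p(x)=(1-b)\|x-p\|^2-2\langle f(p)-p,j(x-p)\rangle.$$
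By (3.5), $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+M_p\alpha_n$ for some constant $M_p\ge0$. Combining this with (3.5) gives
$$\alpha_n\phi_p(x_{n+1})\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+M_p\alpha_n^2.$$
Sum over $n\le N$ and divide by $\sum_{n\le N}\alpha_n$. Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we obtain
$$\int\phi_p\,d\mu\le0\qquad\forall p\in\Omega.\tag{3.14}$$

We next minimize a mean squared distance, a device familiar from [2, 26]. The function $g(z)=\int\|x-z\|^2d\mu(x)$ is continuous, coercive and strictly convex. It therefore has a unique minimizer $x^*$ on $K$. If $u\in Sx^*$, then $g(u)\le g(x^*)$ by (2.2), since $\mu$ is supported in $\Omega$. Thus $u=x^*$, and $x^*\in\Omega$.

Differentiate $g$ at $x^*$ in the feasible direction $f(x^*)-x^*$. By dominated convergence,
$$\int\langle f(x^*)-x^*,j(x-x^*)\rangle\,d\mu(x)\le0.$$
Together with (3.14) for $p=x^*$, this gives $g(x^*)=0$. Hence $\mu=\delta_{x^*}$.

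Now (3.14) implies $\langle f(q)-q,j(x^*-q)\rangle\ge0$ for all $q\in\Omega$. Given $p\in\Omega$, take $q=x^*+t(p-x^*)$, divide by $t$, and let $t\downarrow0$. This is Minty's argument, and it proves (3.4). If $\bar x$ is another solution, adding the two variational inequalities gives $(1-b)\|x^*-\bar x\|^2\le0$. So the solution is unique.

Since $X$ is compact and $L\subset\Omega$, (3.4) implies
$$\limsup_n\langle f(x^*)-x^*,j(x_{n+1}-x^*)\rangle\le0.$$
Lemma 2.3 and (3.5) now give $x_n\to x^*$. □

Each of the four conditions on $E$ is necessary, even for single-valued $T$, constant $f$ and $R=I$.

**Theorem 3.3.** *Let $E$ be any real Banach space, and fix $\{\alpha_n\},\{\theta_n\}\subset(0,1)$ satisfying (C). The following are equivalent.*

(i) *$E$ is admissible.*

(ii) *Whenever (H) holds and $I-T\circ R$ is demiclosed at zero, every sequence generated by (3.1) converges strongly to a point of $\Omega$.*

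(iii) *For every $v\in E$ and every single-valued quasi-nonexpansive $T:E\to E$ with $I-T$ demiclosed at zero, the sequence*
$$x_0=v,\qquad x_{n+1}=\alpha_nv+(1-\alpha_n)\big(\theta_nx_n+(1-\theta_n)Tx_n\big)$$
*converges strongly to a fixed point of $T$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii), and (iii) is a special case of (ii). We assume that $E$ is not admissible and construct a counterexample to (iii). With $u_n=Tx_n$, the recursion is the convex combination
$$x_{n+1}=\alpha_nv+\beta_nu_n+(1-\alpha_n-\beta_n)x_n.\tag{3.15}$$

**Case 1. $E$ is not smooth.** There are a unit vector $e$ and distinct unit functionals $\xi_0,\xi_1$ that both equal $1$ at $e$. They are linearly independent, so we can choose $v$ with $\langle v,\xi_i\rangle=i$ for $i=0,1$. Define
$$h_0=1,\qquad h_{n+1}=\alpha_n+(1-\alpha_n-\beta_n)h_n.$$
Then $h_n>0$, and $h_n\to0$ by (3.3) and Lemma 2.3. We can therefore choose finite intervals of integers $I_1<I_2<\cdots$ such that
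$$\prod_{n\in I_k}(1-\alpha_n)\le\frac1k,\qquad\max_{n\in I_{k+1}}h_n<\min_{n\in I_k}h_n.$$
Let $\Lambda=\{h_n:n\in I_k,\ k\text{ odd}\}$, and put
$$Tx=\begin{cases}\langle x,\xi_1\rangle e,&\text{if }\langle x,\xi_1-\xi_0\rangle\in\Lambda,\\\langle x,\xi_0\rangle e,&\text{otherwise.}\end{cases}$$
Then $Fix(T)=\mathbb Re$ and $\|Tx-te\|\le\|x-te\|$ for all real $t$. Since $d(x,\mathbb Re)\le\|x-Tx\|$ and $d(\cdot,\mathbb Re)$ is weakly lower semicontinuous, $I-T$ is demiclosed at zero.

The orbit satisfies $\|x_n\|\le\|v\|$ and $\langle x_n,\xi_1-\xi_0\rangle=h_n$. Let $n\in I_k$, and let $i\in\{0,1\}$ have the parity of $k$. Then $\langle Tx_n,\xi_i\rangle=\langle x_n,\xi_i\rangle$, so
$$\langle x_{n+1},\xi_i\rangle-i=(1-\alpha_n)\big(\langle x_n,\xi_i\rangle-i\big).$$
Since $h_n\to0$, both $0$ and $1$ are cluster points of $\langle x_n,\xi_0\rangle$. Hence $\{x_n\}$ diverges.

**Case 2. $E$ is smooth.** One of the other three conditions fails. In each situation below we obtain a vector $v$, unit functionals $\xi_k$ and finite sets $W_k\subset B_E$ such that
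$$\langle v,\xi_k\rangle\ge1,\qquad\min_{w\in W_k}\langle w,\xi_k\rangle\to1.$$

(a) Suppose that $E$ is not reflexive. Take $\xi$ from Lemma 2.4, a vector $v$ with $\langle v,\xi\rangle=1$, and $w_k\in B_E$ with $\langle w_k,\xi\rangle\to1$. Put $\xi_k=\xi$ and $W_k=\{w_k\}$.

(b) Suppose that $j$ is not weakly sequentially continuous at zero. There are $w_k\rightharpoonup0$ and $v$ with $\inf_k\langle v,j(w_k)\rangle>0$. The norms $\|w_k\|$ are bounded and bounded away from zero, so we may normalize $w_k$ and rescale $v$. Put $\xi_k=j(w_k)$ and $W_k=\{w_k\}$.

(c) Suppose that $E$ is not uniformly convex on caps. Take sequences violating Definition 2.2, pass to a subsequence, and rescale $v$. We obtain $W_k=\{w_k,w_k'\}$ with $\|w_k-w_k'\|\ge\varepsilon$ for a fixed $\varepsilon>0$.

Choose $0=N_1<N_2<\cdots$ with $\prod_{N_k\le n<N_{k+1}}(1-\alpha_n)\le1/k$. Choose $\delta_k\in(0,1)$ with $\delta_k(N_{k+1}-N_k)\to0$, and in situation (c) require also $\delta_k\le\varepsilon/4$. After passing to a subsequence of $(\xi_k,W_k)$, we may assume that $\langle w,\xi_k\rangle\ge1-\delta_k$ for all $w\in W_k$.

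We first define the orbit, starting from $x_0=v\ne0$. For $N_k\le n<N_{k+1}$, let $w$ be a point of $W_k$ farthest from $x_n/\|x_n\|$, and put
$$u_n=\rho_n\|x_n\|w,\qquad1-\delta_k<\rho_n<1.$$
Define $x_{n+1}$ by (3.15). It depends injectively on $\rho_n$, so we can choose $\rho_n$ with $x_{n+1}\notin\{0,x_0,\dots,x_n\}$.

Now set $Tx_n=u_n$, and $Tx=0$ at all other points. Then $\|Tx\|<\|x\|$ for $x\ne0$. Thus $T$ is quasi-nonexpansive, $Fix(T)=\{0\}$, and $\|x_n\|\le\|v\|$ for all $n$.

*The orbit does not converge strongly to $0$.* For $N_k\le n<N_{k+1}$,
$$\langle u_n,\xi_k\rangle\ge(1-\delta_k)^2\|x_n\|\ge\langle x_n,\xi_k\rangle-2\delta_k\|v\|.$$
Hence (3.15) gives
$$1-\langle x_{n+1},\xi_k\rangle\le(1-\alpha_n)\big(1-\langle x_n,\xi_k\rangle\big)+2\delta_k\|v\|.$$
Iterating over the block, we find
$$1-\langle x_{N_{k+1}},\xi_k\rangle\le\frac{1+\|v\|}k+2\|v\|\delta_k(N_{k+1}-N_k).$$
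The right side tends to $0$, so $\limsup\|x_n\|\ge1$.

*The mapping $I-T$ is demiclosed at zero.* Let $z_i\rightharpoonup z$ and $\|z_i-Tz_i\|\to0$. We must show that $z=0$. If infinitely many $z_i$ lie outside the orbit, those terms tend to $0$ in norm, and we are done. Otherwise $z_i=x_{m_i}$ for large $i$. Here $m_i\to\infty$, because $x_n\ne u_n$ for each $n$.

By (3.3), (3.15) and Lemma 2.3, every convex function $\psi:E\to[0,\infty)$ satisfies
$$\psi(u_n)\to0\ \Longrightarrow\ \psi(x_n)\to0.\tag{3.16}$$

In situation (a), apply (3.16) to $\psi(x)=\|x\|-\langle x,\xi\rangle$. Weak lower semicontinuity gives $\|z\|=\langle z,\xi\rangle$. Since $\xi$ does not attain its norm, $z=0$.

In situation (b), apply (3.16) to $\psi=|\langle\cdot,\eta\rangle|$ for each $\eta\in E^*$. This gives $x_n\rightharpoonup0$, so $z=0$.

In situation (c), the choice of $w$ gives $\|x_n-u_n\|\ge(\varepsilon/2-\delta_k)\|x_n\|\ge\varepsilon\|x_n\|/4$. Hence $\|z_i\|\to0$, and again $z=0$. □

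**Remark 3.4.** Situation (b) occurs in $L^p[0,1]$ for $1<p<\infty$, $p\ne2$, by an example of the type used by Opial [21]. Let $w$ be $1$-periodic, equal to $2$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Then $w_k(t)=w(kt)$ is weakly null and has constant norm, while $\int|w_k|^{p-2}w_k=(2^{p-1}-2)/3\ne0$. So the literal analogue of Theorem 1.1 is false in these spaces.

Convergence in $L^p$ is restored by changing the notion of demiclosedness.

**Theorem 3.5.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. Assume (H), and let $I-T\circ R$ be $\Delta$-demiclosed at zero. Then the conclusions of Theorem 3.2 hold.*

*Proof.* Steps 1, 2 and 4 of the proof of Theorem 3.2 require of $E$ only reflexivity, smoothness and uniform convexity on caps, and they do not use demiclosedness. It therefore suffices to replace Step 3.

Suppose that $r>0$. For each nonempty finite set $A$ of indices, choose a minimizer $c_A$ over $\Omega$ of $\max_{n\in A}\|x_n-\cdot\|$. Let $\Omega_0$ be the closed convex hull of these countably many points, and apply Step 2.

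By Lemma 2.6, we may assume that $z_k$ $\Delta$-converges to some $a$ and that $\rho=\lim\|z_k-a\|$ exists. Then $a\in\Omega$ by $\Delta$-demiclosedness, and
$$\rho\le\liminf\|z_k-y\|\qquad\forall y\in K.\tag{3.17}$$

We claim that $a\in\Omega_0$. Given $\rho'>\rho$, choose $k_0$ with $\|z_k-a\|\le\rho'$ for $k\ge k_0$. The point $c_A$ associated with $z_{k_0},\dots,z_m$ is within $\rho'$ of each of these points. A weak cluster point of these centers, as $m\to\infty$, lies in $\Omega_0$ and is within $\rho'$ of every $z_k$ with $k\geq k_0$. Since $\rho'>\rho$ was arbitrary, the asymptotic center of $\{z_k\}$ in $\Omega_0$ is also an asymptotic center in $K$. By uniqueness it equals $a$, which proves the claim.

Thus (3.7) holds. Put $w_k=z_k-a$ and $h=f(a)-a$, and let $0<t\le1$. Evaluating $\xi_k$ at $w_k+th$ gives
$$\liminf\|w_k+th\|\ge r+t(1-b)r.$$
Since $a+th\in K$, (3.17) gives $\liminf\|w_k-th\|\ge r$. Therefore
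$$\liminf_k\big(\|w_k+th\|+\|w_k-th\|-2\|w_k\|\big)\ge t(1-b)r.$$
On the other hand, uniform Gâteaux differentiability makes $\|w+th\|+\|w-th\|-2\|w\|=o(t)$ as $t\downarrow0$, uniformly for $\|w\|\ge r/2$. This contradiction shows that $r=0$. □

The demiclosedness assumption is automatic for two familiar classes with compact values. A mapping $T$ is of *nonspreading type* [7] if
$$2H(Tx,Ty)^2\le d(x,Ty)^2+d(y,Tx)^2\qquad(x,y\in K).$$
It satisfies *condition (E)*, introduced for single-valued mappings in [11], if for some $\kappa\ge1$
$$d(x,Ty)\le\kappa\,d(x,Tx)+\|x-y\|\qquad(x,y\in K).$$
Nonexpansive mappings satisfy (E) with $\kappa=1$.

**Corollary 3.6.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and assume (H). Suppose that $T$ has compact values and either is of nonspreading type or satisfies (E). Then the conclusions of Theorem 3.2 hold.*

*Proof.* Let $z_k$ $\Delta$-converge to $a$, with $d(z_k,T(Rz_k))\to0$. By (2.2) and uniform convexity, $\zeta_k:=Rz_k$ satisfies $\|z_k-\zeta_k\|\to0$. Hence $d(\zeta_k,T\zeta_k)\to0$. Also, $\limsup\|z_k-Ra\|\le\limsup\|z_k-a\|$, so $Ra=a$ by Lemma 2.6.

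We claim that $d(\zeta_k,Ta)\le\|\zeta_k-a\|+o(1)$. Under (E) this is immediate. In the nonspreading case, use
$$d(\zeta_k,Ta)\le H(T\zeta_k,Ta)+o(1),\qquad d(a,T\zeta_k)\le\|\zeta_k-a\|+o(1).$$
These give $2d(\zeta_k,Ta)^2\le d(\zeta_k,Ta)^2+\|\zeta_k-a\|^2+o(1)$, which proves the claim.

Since $Ta$ is compact, there are $w\in Ta$ and a subsequence along which $\limsup\|z_k-w\|\le\limsup\|z_k-a\|$. Lemma 2.6 gives $w=a$. Thus $a\in T(Ra)$, and Theorem 3.5 applies. □

## 4 Application

We return to convex minimization. In a Hilbert space, Theorem 3.2 with $R=J_\lambda^F$ contains Theorem 1.1. We now show that, for a standard class of energies, the algorithm built from the ordinary $L^2$ resolvent converges in the norm of $L^p$.

Fix a finite measure space. Following Bénilan and Crandall [3], consider proper, convex, lower semicontinuous functions $F:L^2\to(-\infty,+\infty]$ such that
$$F(u-h(u-u'))+F(u'+h(u-u'))\le F(u)+F(u')\tag{4.1}$$
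for all $u,u'\in L^2$ and all nondecreasing $1$-Lipschitz $h:\mathbb R\to\mathbb R$ with $h(0)=0$. An example is the energy $\int|\nabla u|^s$, $1<s<\infty$, on a bounded domain.

**Theorem 4.1.** *Let $2\le p<\infty$ and $\lambda>0$. Let $F$ be as above, and let $J^F_\lambda$ be its resolvent in $L^2$. With respect to the $L^p$ norm, let $f:L^p\to L^p$ be a contraction, and let $T:L^p\to CB(L^p)$ be a quasi-nonexpansive mapping with compact values that is of nonspreading type or satisfies (E). Assume that $Tz=\{z\}$ for $z\in Fix(T)$ and that $\Omega=Fix(T)\cap\operatorname{argmin}F\ne\emptyset$. Then Algorithm 3.1 with $R=J_\lambda^F$ and $x_0\in L^p$ converges in $L^p$ to the solution of (3.4).*

*Proof.* By Corollary 3.6, it suffices to show that $J^F_\lambda$ is a firmly nonexpansive self-mapping of $L^p$. This follows from the theory in [3], and we include the short argument.

Let $x,y\in L^p$, and put $u=J^F_\lambda x$, $u'=J_\lambda^Fy$ and $w=u-u'$. We have $(x-u)/\lambda\in\partial F(u)$ and $(y-u')/\lambda\in\partial F(u')$. Adding the two subgradient inequalities and using (4.1), we get
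$$\int(x-y-w)h(w)\ge0.$$
By scaling, this holds for every nondecreasing Lipschitz $h$ with $h(0)=0$. Let $w_m$ be the truncation of $w$ to $[-m,m]$, and take $h(w)=|w_m|^{p-2}w_m$. For $g_t=t(x-y)+(1-t)w$ with $0\le t\le1$, we obtain
$$\|w_m\|_p^p\le\int wh(w)\le\int g_th(w).$$
Apply Hölder's inequality and let $m\to\infty$. The case $t=1$ shows that $w\in L^p$. The general case then gives $\|w\|_p\le\|g_t\|_p$. Finally, taking $y\in\Omega$, so that $u'=y$, shows that $J^F_\lambda x\in L^p$. □

We add three comments on the scope of the results.

(1) Theorem 3.2 extends Theorem 1.1 from Hilbert spaces to admissible spaces. By Theorem 3.3, it extends to no other Banach space.

(2) In contrast to [16, 30], no duality mapping is required to be weakly sequentially continuous away from zero. No sunny nonexpansive retraction onto $\Omega$ is assumed, since the solvability of (3.4) is part of the conclusion.

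(3) As in Theorem 1.1, we keep the condition $Tp=\{p\}$. Outside Hilbert spaces, the proximal mapping of a general convex function need not be firmly nonexpansive, and our theorems cover it only when it is.

The following two admissible spaces have no weakly sequentially continuous duality mapping for any gauge.

**Example 4.2.** Let $E=\ell^p\oplus_2\ell^q$, where $1<p,q<\infty$ and $p\ne2$. This space is uniformly convex and smooth, and $j$ acts separately on the two factors. In $\ell^p$ we have $|j(x)_i|=\|x\|^{2-p}|x_i|^{p-1}$ for $x\ne0$. This is at most $|x_i|$ if $p\ge2$, and at most a constant times $|x_i|^{p-1}$ on bounded sets if $p<2$. The same applies to $\ell^q$. Hence $E$ is admissible.

The vectors $z_n=(e_1+e_n,e_1)$, $n\ge2$, have constant norm and converge weakly to $z=(e_1,e_1)$. However, $j(z_n)\rightharpoonup(2^{2/p-1}e_1,e_1)$, which is not a multiple of $j(z)=(e_1,e_1)$. So no duality mapping of $E$ is weakly sequentially continuous.

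**Example 4.3.** *There is an admissible space that is not uniformly convex and fails Opial's condition.* On $\ell^2$, with its usual norm $|\cdot|$, put
$$q_0(x)=|x|^2,\qquad q_i(x)=4x_i^2+2^{-i}|x|^2\ \ (i\ge1),\qquad G(x)=\sum_{i\ge0}(q_i(x)-1)_+^2.$$
The sum is locally finite, so $G$ is even, convex and $C^1$. The set $\{G\le1\}$ lies between the Euclidean balls of radii $1/3$ and $\sqrt2$. It is therefore the unit ball of an equivalent norm $\|\cdot\|$, whose unit sphere is $\{G=1\}$. Let $E$ be the resulting reflexive space.

For $G(x)=1$, put $\mu_i=2(q_i(x)-1)_+\in[0,2]$ and $m(x)=\sum_{i\ge0}2^{-i}\mu_i\in(0,4]$. Then
$$\nabla G(x)_i=(2m(x)+8\mu_i)x_i,\qquad1\le c(x):=\langle x,\nabla G(x)\rangle\le48,$$
where the lower bound follows from convexity and $G(0)=0$. Thus $E$ is smooth, $j(x)=\nabla G(x)/c(x)$, and
$$|j(x)_i|\le24|x_i|,\qquad|j(x)_i|\le\sqrt2\,(2+2^{i+3})\,m(x).\tag{4.2}$$
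By homogeneity, the first estimate holds on all of $E$. Hence $j$ is weakly sequentially continuous at zero.

For $y\in B_E$, convexity of $t\mapsto(t-1)_+^2$ gives
$$0\ge G(y)-G(x)\ge\sum_{i\ge0}\mu_i\big(q_i(y)-q_i(x)\big)\ge c(x)\langle y-x,j(x)\rangle+m(x)|y-x|^2.$$
Therefore
$$m(x)|y-x|^2\le48\big(1-\langle y,j(x)\rangle\big).\tag{4.3}$$
Let $\xi_k,w_k,w_k'$ and $v$ be as in Definition 2.2. By reflexivity, $\xi_k=j(x^k)$ for unit vectors $x^k$. No subsequence of $\{\xi_k\}$ is weakly null, so the second estimate in (4.2) gives $\inf_km(x^k)>0$. By (4.3), both $w_k-x^k$ and $w_k'-x^k$ tend to $0$. Hence $E$ is admissible.

Finally, let $|t|\le1/4$ and $z^k=2^{-1/2}e_k+te_1$ for $k\ge2$. Only the $k$-th term of $G(z^k)$ is nonzero, and $1\le G(z^k)\to1$. By convexity, $1\le\|z^k\|\le G(z^k)$. Thus
$$\lim_k\|2^{-1/2}e_k+te_1\|=1\qquad\text{for all }|t|\le1/4.$$
This rules out uniform convexity. It also rules out Opial's condition, which would require the limit for $t=0$ to be strictly smaller than the others. By [13], a space with a weakly sequentially continuous duality mapping satisfies Opial's condition, so $E$ has no such mapping.

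**Remark 4.4.** Condition (C) holds for $\alpha_n=1/(n+2)$ together with any of
$$\theta_n=\tfrac12,\qquad\theta_n=(n+2)^{-1/2},\qquad\theta_n=1-(n+2)^{-1/2}.$$
Theorem 1.1 does not allow the last two choices.
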